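\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\BBP}{{\mathbb P}}
\newcommand{\BBE}{{\mathbb E}}
\newcommand{\VAR}{\mbox{\rm Var}}
\newcommand{\clH}{{\cal H}}
\newcommand{\Esp}{E_{\rm sp}}
\newcommand{\beps}{\bar\epsilon}
\newcommand{\qed}{\hfill$\Box$\par\medbreak}

\title{The Sample Complexity of Channel Coding\\ and Lossless Compression at Every Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample complexity of a discrete memoryless channel is the shortest blocklength at which it can be used at rate $R$, with error probability $\epsilon$ and with $\log(1/\epsilon)$ nats to spare. For channels without feedback or input constraints, it is bounded above and below by the same single-letter expression, uniformly over all channels and all rates. The expression is Gallager's random coding bound, evaluated after probability $\epsilon/n$ per letter has been discarded. The two bounds differ only in that $\epsilon/2$ is replaced by $\sqrt{\epsilon}$ times a universal polylogarithmic factor, and the square root cannot be improved. The lower bound has content once $\epsilon$ is below a very small absolute constant. As a consequence, if any code has size $M$ and error probability $\epsilon$, then an i.i.d.\ random code of the same blocklength has size $M\sqrt\epsilon$ and error probability $\sqrt\epsilon$, up to such factors. The main tool is a sphere-packing bound whose correction terms involve neither the blocklength, nor the alphabets, nor the capacity. When $\epsilon$ is also at most the square of the smallest positive transition probability, nothing needs to be discarded, and the R\'enyi capacities determine the sample complexity to within absolute constants at every rate below capacity. The same results hold for the lossless compression of memoryless sources, with or without side information. This answers a question of Viaud and Kontoyiannis on general target rates.
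\end{abstract}

\section{Introduction}

\subsection{Channel codes and source codes}

A {\em channel} is a stochastic matrix $W(y|x)$ from a finite alphabet $A$ to a finite alphabet $B$. It is used $n$ times independently, without feedback and without constraints on the input. A {\em code} of blocklength $n$ and size $M$ consists of $M$ codewords in $A^n$ and a decoder, and its {\em error probability} is averaged over the $M$ messages. In an {\em i.i.d.\ random code}, all $nM$ letters are drawn independently from one probability mass function (p.m.f.) on $A$. Decoding is by maximum likelihood, and the error probability is also averaged over the codebook.

Let $(X_i,Y_i)$, $i\geq1$, be independent pairs with p.m.f.\ $P$ on $A\times B$. A {\em source code} of blocklength $n$ and size $M$ maps $X^n$ to one of $M$ indices, and estimates $X^n$ from the index and the side information $Y^n$. Ordinary lossless compression is the case $|B|=1$.

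In both problems, the designer is given a rate and an error probability and needs to know how large $n$ must be. All logarithms in this paper are natural.

\subsection{Asymptotic approximations}

For a channel with capacity $C$, a rate $R<C$ and an error probability $\epsilon$, there are two standard estimates:
\begin{equation}
n\approx\frac{\log(1/\epsilon)}{E_{\rm r}(R)}
\qquad\mbox{and}\qquad
n\approx\frac{\sigma^2\,[\Phi^{-1}(\epsilon)]^2}{(C-R)^2}.
\label{eq:rules}
\end{equation}
Here $E_{\rm r}$ is the random coding exponent~\cite{gallager65}, $\sigma^2$ is the channel dispersion~\cite{strassen,ppv}, and $\Phi$ is the standard normal distribution function. The first estimate comes from letting $\epsilon\to0$ and the second from letting $R\to C$. In both limits the channel is held fixed, and how soon the limit takes over depends on the channel. Neither estimate is correct to within a constant factor for all channels. In fact, for any fixed $\epsilon<1/2$, both can be arbitrarily large for a channel on which every blocklength is adequate; see Remark~2 in Section~\ref{s:arbitrary}.

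\subsection{Sample complexity}

Viaud and Kontoyiannis~\cite{vk} proposed to look for blocklength estimates that hold uniformly over all models. For a memoryless source $P$, they considered the least $n$ at which the error probability and the ratio $M/|A|^n$ can both be made at most $\epsilon$. For small $\epsilon$, they showed that it is $\log(1/\epsilon)/D_{1/2}(P\|U)$ to within absolute constants, where $U$ is uniform and $D_\alpha$ is the R\'enyi divergence.

That definition leaves no freedom in the choice of rate. They therefore introduced an {\em asymmetric} sample complexity, in which $M/|A|^n$ is multiplied by a factor exponential in $n$, and they proved an upper bound for it. Their lower bound does not depend on the target rate, so it stays bounded as the rate approaches the entropy. They asked for matching bounds, and they proposed the same program for other coding problems, including channel coding.

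We use their normalization. The {\em sample complexity} of a source $P$ at rate $r$, and of a channel $W$ at rate $R$, are
\begin{align*}
n^*(P,r,\epsilon)&=\inf\big\{n\geq1:\mbox{some source code has }M\leq\epsilon e^{nr}\mbox{ and error probability}\leq\epsilon\big\},\\
n^*(W,R,\epsilon)&=\inf\big\{n\geq1:\mbox{some code has }M\geq e^{nR}/\epsilon\mbox{ and error probability}\leq\epsilon\big\}.
\end{align*}
The factor $\epsilon$ in the size constraint is a margin of $\log(1/\epsilon)$ nats for the whole block. For channels it has a further purpose: without it, the limit $\epsilon\to0$ would contain the zero-error capacity problem.

\subsection{Outline of main results}

Section~\ref{s:prelim} defines the {\em trimmed R\'enyi capacity} $C_\alpha^\delta$. This is the R\'enyi capacity of order $\alpha$ after probability $\delta$ has been removed, in the most favorable way, from the joint law of a single input and output. With
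\[
E^\delta(R)=\max_{1/2\leq\alpha\leq1}(1-\alpha)\big(C_\alpha^\delta-R\big),
\]
our estimate of the sample complexity is
\begin{equation}
N(W,R,\tau)=\inf\big\{n\geq1:nE^{\tau/n}(R)\geq\log(1/\tau)\big\},\qquad 0<\tau<1,
\label{eq:N}
\end{equation}
and $N(W,R,\tau)=1$ for $\tau\geq1$. The main result, Theorem~\ref{thm:main}, states that for every channel, every rate and every $\epsilon\in(0,1)$,
\begin{equation}
N(W,R,\beps)\leq n^*(W,R,\epsilon)\leq N(W,R,\epsilon/2),
\qquad\mbox{where}\quad
\beps=\sqrt{\epsilon}\,\big(\log(1/\epsilon)+20\big)^9.
\label{eq:main}
\end{equation}
The comparison holds at each blocklength separately, and the upper bound is achieved by i.i.d.\ random codes. So whenever some code has size $M$ and error probability $\epsilon$, an i.i.d.\ random code of the same blocklength has size at least $M\epsilon/\beps$ and error probability at most $2\beps$ (Corollary~\ref{cor:iid}). The value of these statements lies in their uniformity. The constants are far from practical: $\beps<1/2$ only when $\epsilon$ is below about $10^{-37}$.

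The lower bound rests on Theorem~\ref{thm:spb}, proved in Section~\ref{s:proof}. Gallager's argument bounds the error probability from above by a {\em sum}, $\tau+e^{-\Lambda}$, where $\Lambda$ is $n$ times the trimmed random coding exponent. We bound it from below by the {\em product} $\tau e^{-\Lambda}$, where now $\Lambda$ is $n$ times the trimmed sphere-packing exponent. The only loss, in the error probability and in the code size, is a fixed power of $\Lambda+\log(1/\tau)+20$.

Section~\ref{s:untrimmed} shows when trimming can be ignored. Let $w$ be the smallest positive entry of $W$. If $\epsilon\leq w^2$ and $\epsilon$ is below an absolute constant, Theorem~\ref{thm:untrimmed} gives
\begin{equation}
n^*(W,R,\epsilon)\asymp\left\lceil\frac{\log(1/\epsilon)}{E^0(R)}\right\rceil
\qquad\mbox{for all }0\leq R<C,
\label{eq:asymp}
\end{equation}
where $\asymp$ means equality to within absolute constant factors. Since $R$ may be arbitrarily close to $C$ while $\epsilon$ stays fixed, (\ref{eq:asymp}) covers the central limit, moderate deviations and large deviations regimes together.

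Section~\ref{s:source} transfers these results to lossless compression with side information, and to the asymmetric sample complexity of~\cite{vk}.

\subsection{History and related work}

The sphere-packing bound was proved by Shannon, Gallager and Berlekamp~\cite{sgb} and by Haroutunian~\cite{haroutunian}. Both proofs pass to a subcode of constant composition, at a cost that grows with the input alphabet. Augustin~\cite{augustin} avoided this step. Building on his method, Nakibo\u{g}lu~\cite{nakiboglu} obtained a non-asymptotic bound for arbitrary alphabets, with a prefactor that is polynomial in $n$ when the order-$1/2$ R\'enyi capacity is $O(\log n)$. This is the closest earlier converse we know of. Because its losses grow with $n$ and with the capacity, it does not reach the range where $\log(1/\epsilon)$ is small compared with $\log n$ or with the capacity. Much finer asymptotics are available for a fixed channel~\cite{ppv,aw1,aw2}, with channel-dependent error terms.

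The one-shot bounds of~\cite{ppv,matthews,barman,elkayam} are nearly tight for all channels, but they involve an optimization over distributions on $A^n$. Our results show that this optimization can be replaced by a single-letter one, at the price stated in~(\ref{eq:main}). For simple binary hypothesis testing, bounds with absolute constants are given in~\cite{pensia}. The paper~\cite{vk} mentions preliminary results of its authors on channel coding, in a manuscript that we have not seen.

The form of~(\ref{eq:main}) has a precedent in probability. Hahn and Klass~\cite{hk} showed that, after one truncation, the exponential upper bound determines the tail of an arbitrary i.i.d.\ sum to within squaring. For source coding, the error probability is essentially the tail of one such sum, so Section~\ref{s:source} is close in substance to their theorem. For a general channel, the relevant sum depends on the codeword and on an auxiliary output distribution, and this is where the difficulty lies. Trimming is a single-letter relative of the smoothing of R\'enyi entropies~\cite{rw}.

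From~\cite{augustin,nakiboglu} we take the idea of tilting the channel towards a R\'enyi center, with the order chosen for each codeword by the intermediate value theorem. From~\cite{nakiboglu2} we take the idea of bounding the distance between two centers by a difference of capacities. We add three ingredients. A penalized capacity controls trimming and allows the tilt to be capped. A Shtarkov envelope~\cite{shtarkov} of the path of centers removes the factor of $n$ from the choice of the order. An anti-concentration bound removes it from the change of measure.

\section{Preliminaries}
\label{s:prelim}

For p.m.f.s $Q,Q'$ and $\alpha\in(0,1)$, let
\[
D_\alpha(Q\|Q')=\frac1{\alpha-1}\log\sum_yQ(y)^\alpha Q'(y)^{1-\alpha},
\qquad
\clH^2(Q,Q')=\sum_y\big(\sqrt{Q(y)}-\sqrt{Q'(y)}\big)^2.
\]
We have $D_{1/2}\geq\clH^2$. Together with the monotonicity and skew symmetry of R\'enyi divergence~\cite{veh}, this gives
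\begin{equation}
D_\alpha(Q\|Q')\geq\alpha\,\clH^2(Q,Q').
\label{eq:DH}
\end{equation}

A {\em trimmed input} is a pair $(P,t)$, where $P$ is a p.m.f.\ on $A$ and $t:A\times B\to[0,1]$. Its {\em cost} is
\[
c(P,t)=\sum_{x,y}P(x)W(y|x)\big(1-t(x,y)\big).
\]
For $\alpha\in(0,1]$ define
\[
a(y)=\sum_xP(x)t(x,y)W(y|x)^\alpha,
\qquad
F_\alpha(P,t)=\Big(\sum_ya(y)^{1/\alpha}\Big)^\alpha.
\]
If $c(P,t)<1$ then $F_\alpha(P,t)>0$, and we call the p.m.f.\ $(a(y)/F_\alpha(P,t))^{1/\alpha}$ the {\em mean} of $(P,t)$ of order $\alpha$. By Jensen's inequality, $F_\alpha(P,t)\leq1$.

For $0\leq\delta<1$, the {\em trimmed R\'enyi capacity} and the two {\em trimmed exponents} are
\begin{align*}
C_\alpha^\delta&=\max_{c(P,t)\leq\delta}\frac{\log F_\alpha(P,t)}{\alpha-1},\qquad0<\alpha<1,\\
E^\delta(R)&=\max_{1/2\leq\alpha\leq1}\;\max_{c(P,t)\leq\delta}\big[-\log F_\alpha(P,t)-(1-\alpha)R\big],\\
\Esp^\delta(R)&=\sup_{0<\alpha<1}\frac{1-\alpha}{\alpha}\big(C_\alpha^\delta-R\big).
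\end{align*}
The second line is the formula of the Introduction, with the endpoint $\alpha=1$ made precise. Both exponents are nonnegative. For $\delta=0$ we drop the superscript. Then $C_\alpha$ is the usual R\'enyi capacity~\cite{csiszar,nakiboglu2}, which increases to $C$ as $\alpha\uparrow1$, and $\Esp$ is the usual sphere-packing exponent.

We will use three auxiliary results. The first is elementary; part $(i)$ is Sibson's identity~\cite{sibson}.

\begin{proposition}[Sibson's identity and monotonicity]
\label{prop:sibson}
Let $0<\alpha<1$ and $0\leq\delta<1$.
\begin{itemize}
\item[$(i)$] If $(P,t)$ has mean $Q_*$ of order $\alpha$, then for every p.m.f.\ $Q$ on $B$,
\[
\sum_{x,y}P(x)t(x,y)W(y|x)^\alpha Q(y)^{1-\alpha}=F_\alpha(P,t)\,e^{-(1-\alpha)D_\alpha(Q_*\|Q)}.
\]
In particular, $F_\alpha(P,t)$ is the maximum of the left-hand side over $Q$.
\item[$(ii)$] If $\mu$ is a measure of mass at most $1$ on a finite set and $f\geq0$, then $(\sum\mu f^s)^{1/s}$ is nondecreasing in $s>0$.
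\item[$(iii)$] $C_\alpha^\delta$ is nondecreasing in $\alpha$.
\end{itemize}
\end{proposition}

\noindent{\sc Proof.}
Part $(i)$ follows from $a(y)=F_\alpha(P,t)Q_*(y)^\alpha$. For $(ii)$, put the missing mass on a new point where $f=0$ and use Lyapunov's inequality. For $(iii)$, apply $(ii)$ with $\mu=PtW$, $f=Q/W$ and $s=1-\alpha$, and maximize over $Q$.
\qed

The other two are proved in Appendices~\ref{app:segment} and~\ref{app:gaps}.

\begin{proposition}[Envelope of a segment]
\label{prop:segment}
Let $Q,Q'$ be positive p.m.f.s on $B$, and let $Q_\theta=(1-\theta)Q+\theta Q'$. Then
\[
\sum_{y^n\in B^n}\max_{0\leq\theta\leq1}Q_\theta^n(y^n)\leq1+\pi\sqrt{n\clH^2(Q,Q')}.
\]
\end{proposition}

\begin{proposition}[Independent sums have no wide gaps]
\label{prop:gaps}
Let $\xi_1,\ldots,\xi_n$ be independent with sum $S$, and let $\xi_1',\ldots,\xi_n'$ be independent copies. Suppose that $v\geq2$, $a'\geq a+1$, $\VAR(S)\leq v$, and
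\[
\BBP(S\geq a)\geq\frac1v,\qquad\BBP(S\leq a')\geq\frac1v,\qquad\sum_{i=1}^n\BBP(\xi_i-\xi_i'>a'-a-1)\leq\frac1{8v}.
\]
Then $\BBP(a\leq S\leq a')\geq1/(80v^4)$.
\end{proposition}

\section{Sample complexity of channel coding}

\subsection{Fractional codes and the sphere-packing bound}

Our converse applies to the linear programming relaxation of coding studied in~\cite{ppv,matthews}. A {\em fractional code} of blocklength $n$ and size $M>0$ consists of a p.m.f.\ $\nu$ on $A^n$ and a function $\phi:A^n\times B^n\to[0,1]$ such that
\[
\sum_{x^n}\nu(x^n)\phi(x^n,y^n)\leq\frac1M\qquad\mbox{for all }y^n.
\]
Its error probability is $\sum\nu(x^n)W^n(y^n|x^n)(1-\phi(x^n,y^n))$.

Every code gives a fractional code with the same size and error probability. Let $\nu$ be the law of the transmitted codeword. Let $\phi(x^n,y^n)=1/(M\nu(x^n))$ if $x^n$ is the codeword of the message decoded from $y^n$, and let $\phi=0$ otherwise.

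\begin{theorem}[Uniform sphere-packing bound]
\label{thm:spb}
Let $W$ be any channel, $n\geq1$, $R\in{\mathbb R}$ and $\tau\in(0,1)$. Suppose that $n\Esp^{\tau/n}(R)\leq\Lambda<\infty$, and let
\[
G=\Lambda+\log(1/\tau)+20.
\]
Then every fractional code of blocklength $n$ and size $M\geq G^{18}e^{nR}$ has error probability at least
\[
G^{-18}\,\tau\,e^{-\Lambda}.
\]
\end{theorem}

The proof is given in Section~\ref{s:proof}. We first derive its consequences.

\subsection{Arbitrary channels}
\label{s:arbitrary}

\begin{theorem}[Sample complexity of channel coding]
\label{thm:main}
Let $W$ be any channel, $n\geq1$, $R\in{\mathbb R}$ and $\epsilon,\tau\in(0,1)$, and let $\beps=\sqrt\epsilon\,(\log(1/\epsilon)+20)^9$.
\begin{itemize}
\item[$(i)$] If $nE^{\tau/n}(R)\geq\log(1/\tau)$, then some i.i.d.\ random code of blocklength $n$ and size $\lceil e^{nR}/\tau\rceil$ has error probability at most $2\tau$.
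\item[$(ii)$] If some fractional code of blocklength $n$ and size at least $e^{nR}/\epsilon$ has error probability at most $\epsilon$, and $\beps<1$, then $nE^{\beps/n}(R)\geq\log(1/\beps)$.
\end{itemize}
In particular,
\[
N(W,R,\beps)\leq n^*(W,R,\epsilon)\leq N(W,R,\epsilon/2).
\]
\end{theorem}

Taking $e^{nR}=\epsilon M$, and applying $(ii)$ and then $(i)$ with $\tau=\beps$, gives the following statement. It is trivial when $\beps\geq1$.

\begin{corollary}[Near-optimality of i.i.d.\ random codes]
\label{cor:iid}
If a channel has a code of blocklength $n$, size $M$ and error probability at most $\epsilon\in(0,1)$, then it has an i.i.d.\ random code of blocklength $n$, size $\lceil M\epsilon/\beps\rceil$ and error probability at most $2\beps$.
\end{corollary}

\noindent{\bf Remarks.}
\begin{enumerate}
\item {\em Computation.} In the variables $P(x)$ and $P(x)t(x,y)$, the function $F_\alpha$ is convex and the cost is linear. So for each $\alpha$, $C_\alpha^\delta$ is given by a convex program in $|A|(|B|+1)$ variables, whatever the blocklength.

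\item {\em Trimming is necessary.} Fix $\epsilon,\gamma\in(0,1/2)$. Take the $m$-ary erasure channel with erasure probability $q=\epsilon\gamma/4$ and $m\geq(2/\epsilon^2)^{2/\gamma}$, and let $R=(1-\gamma)\log m$. By Markov's inequality, more than $\gamma n/2$ erasures occur with probability at most $\epsilon/2$. Outside that event, a uniform random code of size $\lceil e^{nR}/\epsilon\rceil$ fails with probability at most $m^{-\gamma n/2}/\epsilon\leq\epsilon/2$. So {\em every} blocklength is adequate. On the other hand, $\Esp(R)$ is at most the relative entropy between Bernoulli$(\gamma)$ and Bernoulli$(q)$, which is at most $\gamma\log(4/\epsilon)$. Also $\sigma^2/(C-R)^2=q(1-q)/(\gamma-q)^2\geq\epsilon/(8\gamma)$. Both estimates in~(\ref{eq:rules}), and the right-hand side of~(\ref{eq:asymp}), therefore diverge as $\gamma\to0$.

\item {\em The square root is necessary.} For the noiseless $m$-ary channel with $m\geq2$ and $R=0$, there is a code as in $(ii)$ with $\epsilon=m^{-n}$. Proposition~\ref{prop:trim} below gives $nE^{\tau/n}(0)\leq\frac n2\log m+\log2$ for $\tau\leq1/2$. So the conclusion of $(ii)$ fails if $\beps$ is replaced by anything smaller than $\sqrt\epsilon/2$.

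\item {\em Random codes do lose a power of $\epsilon$.} Consider a channel with two modes, where the sender chooses the mode and the receiver sees it. The first mode carries three $m$-ary symbols and erases the last two together with probability $q$. The second carries two symbols and erases both together with probability $q^2$. Sending three symbols in the first mode and repeating the last two in the second gives a code with $n=2$, $M=m^3$ and error probability at most $\epsilon=q^3$.

In an i.i.d.\ random code of size $M'$, one of the modes is used twice with probability at least $1/4$. So with probability at least $q^2/4$, the output lies in a fixed set of at most $m^2+1$ strings. The error probability is then at least $\epsilon^{2/3}/4-(m^2+1)/M'$. Letting $m\to\infty$ shows that the exponent $1/2$ of the error probability in Corollary~\ref{cor:iid} cannot be raised above $2/3$, even if the size is reduced by an arbitrary function of $\epsilon$.

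\item {\em Feedback.} Part $(ii)$ is false for codes with feedback, because of the timid/bold strategy of~\cite{wsa}. Let a {\em safe} mode deliver one $m$-ary symbol, and let a {\em bold} mode deliver two symbols or none, with equal probabilities. Take $R=\log(2m)$. Let $Q$ be the output distribution when the mode and the symbols are uniform. For every codeword, $\log(W^n/Q^n)$ is symmetric about $nR$. Hence a code without feedback has error probability at least $1/2-e^{nR}/M$, and $n^*(W,R,\epsilon)=\infty$ for all $\epsilon<1/4$. By $(i)$, $N(W,R,\tau)=\infty$ for $\tau<1/8$.

With feedback, the sender can play boldly until one symbol ahead of schedule, and safely afterwards. This delivers $n+1$ symbols except with probability at most $1/\sqrt n$. It meets both requirements when $n\geq\epsilon^{-2}$ and $m\geq2^n/\epsilon$.
\end{enumerate}

\noindent{\sc Proof of Theorem~\ref{thm:main}.}
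$(i)$: This is Gallager's argument~\cite{gallager65} with one modification. Let $\alpha$ and $(P,t)$ achieve $E^{\tau/n}(R)$, let $\rho=(1-\alpha)/\alpha\in[0,1]$, and draw $M=\lceil e^{nR}/\tau\rceil$ codewords from $P^n$. On receiving $y^n$, the decoder retains each codeword $x^n$ independently, with probability $t^n(x^n,y^n)=\prod_it(x_i,y_i)$. It outputs the most likely retained codeword. Maximum likelihood decoding does at least as well as this.

The transmitted codeword is dropped with probability at most $nc(P,t)\leq\tau$. Given the transmitted $x^n$ and the output $y^n$, the probability that some other codeword is retained and is at least as likely is at most
\[
\left[(M-1)\sum_{z^n}P^n(z^n)t^n(z^n,y^n)\Big(\frac{W^n(y^n|z^n)}{W^n(y^n|x^n)}\Big)^\alpha\right]^\rho.
\]
Multiply by $P^n(x^n)t^n(x^n,y^n)W^n(y^n|x^n)$ and sum. Since $1-\alpha\rho=\alpha$ and $1+\rho=1/\alpha$, the result is $(M-1)^\rho F_\alpha(P,t)^{n/\alpha}$. By hypothesis $F_\alpha(P,t)^{n/\alpha}\leq\tau^{1+\rho}e^{-\rho nR}$, so this term is also at most $\tau$.

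$(ii)$: Let $\tau=\beps$, $\delta=\tau/n$ and $\Lambda=\log(1/\tau)$, and suppose that $nE^\delta(R)<\Lambda$. For $\alpha\geq1/2$ this gives $nC_\alpha^\delta\leq nR+\Lambda/(1-\alpha)$. For $\alpha<1/2$, monotonicity gives $nC_\alpha^\delta\leq nR+2\Lambda$. In both cases,
\[
nC_\alpha^\delta\leq nR+2\Lambda+\frac\alpha{1-\alpha}\Lambda,
\]
so $n\Esp^\delta(R+2\Lambda/n)\leq\Lambda$. By Theorem~\ref{thm:spb}, either $1/\epsilon<G^{18}e^{2\Lambda}$ or $\epsilon\geq G^{-18}\tau e^{-\Lambda}$. Either way, $\epsilon\geq\tau^2/G^{18}$. But $G=2\log(1/\tau)+20<\log(1/\epsilon)+20$, so $\tau^2/G^{18}>\epsilon$, a contradiction.
\qed

\subsection{When trimming can be ignored}
\label{s:untrimmed}

Recall that $w$ is the smallest positive entry of $W$. The next proposition, proved in Appendix~\ref{app:trim}, gives two conditions under which trimming has a bounded effect over the whole block.

\begin{proposition}[Effect of trimming]
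\label{prop:trim}
Let $\alpha,\tau\in(0,1)$. The inequality
\[
nC_\alpha^{\tau/n}\leq nC_\alpha+\frac{\log2}{1-\alpha}
\]
holds in each of the following cases:
\begin{itemize}
\item[$(i)$] $\tau\leq w/2$.
\item[$(ii)$] $\alpha\geq1/2$ and $\tau\leq e^{-2\kappa}/(36\max\{1,n\kappa\})$ for some $\kappa\geq(1-\alpha)C_\alpha$.
\end{itemize}
\end{proposition}

For example, $(i)$ turns Theorem~\ref{thm:spb} into a statement about the classical exponent. If $\Esp(R)<\infty$ and $G=n\Esp(R)+\log(4/w)+20$, then every code of size at least $2G^{18}e^{nR}$ has error probability at least $we^{-n\Esp(R)}/(4G^{18})$. For the sample complexity we obtain the following.

\begin{theorem}[Sample complexity and R\'enyi capacity]
\label{thm:untrimmed}
Let $W$ be any channel, $0\leq R<C$, and $L=\log(1/\epsilon)\geq1$. Write
\begin{gather*}
E=\sup_{1/2\leq\alpha<1}(1-\alpha)(C_\alpha-R),\qquad E^+=\max\{E,\,C_{1/2}-R\}\leq2E,\\
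\Delta=\min\big\{\log(1/w),\;2(R+E)+\log(1+R/E)\big\}.
\end{gather*}
Then
\begin{equation}
\frac{L-\Delta-20\log(2L+24)}{E^+}\leq n^*(W,R,\epsilon)\leq\left\lceil\frac{L+\log2}{E}\right\rceil,
\label{eq:untrimmed}
\end{equation}
and the lower bound also holds for fractional codes. In particular, $n^*(W,R,\epsilon)\asymp\lceil L/E\rceil$ whenever $L\geq\max\{600,2\Delta\}$.
\end{theorem}

At rates above the cutoff rate $C_{1/2}$ we have $E^+=E$, so the leading terms in~(\ref{eq:untrimmed}) agree.

\medskip

\noindent{\sc Proof.}
The upper bound follows from Theorem~\ref{thm:main}, since $E^\delta(R)\geq E$. For the lower bound, take a fractional code of blocklength $n$, size at least $e^{nR}/\epsilon$ and error probability at most $\epsilon$. We may assume that $nE^+\leq L-\Delta$.

Let $\tau=e^{-\Delta}/(36L)$ and $\delta=\tau/n$. Then Proposition~\ref{prop:trim} applies for all $\alpha\geq1/2$. If $\Delta=\log(1/w)$, this is case $(i)$. Otherwise it is case $(ii)$ with $\kappa=R+E$, because $\max\{1,n\kappa\}\leq L(1+R/E)$.

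Put $\Lambda=nE^++1$. For $\alpha\geq1/2$ we get $nC_\alpha^\delta\leq nR+\Lambda/(1-\alpha)$. For $\alpha<1/2$ we get $nC_\alpha^\delta\leq nC_{1/2}+2\leq nR+\Lambda+1$. Hence $n\Esp^\delta(R+(\Lambda+1)/n)\leq\Lambda$. By Theorem~\ref{thm:spb}, either $1/\epsilon<G^{18}e^{\Lambda+1}$ or $\epsilon\geq G^{-18}\tau e^{-\Lambda}$. Since $\log(1/\tau)\geq1$, in both cases
\[
L\leq nE^++1+\Delta+\log(36L)+18\log G.
\]
Here $G\leq L+\log(36L)+21\leq2L+24$, and $36eL\leq(2L+24)^2$. This proves~(\ref{eq:untrimmed}). If $L\geq\max\{600,2\Delta\}$, the left-hand side of~(\ref{eq:untrimmed}) is at least $L/(8E)$, and the last claim follows because $n^*\geq1$.
\qed

\section{Proof of the sphere-packing bound}
\label{s:proof}

We construct a measure $\bar Q$ on $B^n$ whose mass is bounded in terms of $G$ alone. For a given codeword we then find a tilted output law $V$, and an event of non-negligible $V$-probability on which $V$ is dominated both by $e^{nR+3}\bar Q$ and by a controlled multiple of the true output law.

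Throughout, $\delta=\tau/n$, and orders are parametrized by $u>0$:
\[
\alpha=\frac u{1+u},\qquad s=1-\alpha=\frac1{1+u}.
\]
The hypothesis of Theorem~\ref{thm:spb} then reads
\begin{equation}
nC_\alpha^\delta\leq nR+\Lambda u\qquad\mbox{for all }u>0.
\label{eq:hyp}
\end{equation}
Note that $\Lambda\geq0$ and $G\geq\Lambda+20$.

\subsection{Penalized centers}

Define $\lambda>0$ by $(1-\lambda\delta)^n=e^{-G}$ with $\lambda\delta<1$. Then $\lambda\leq G/\tau$. Let
\[
J(u)=\min_{c(P,t)\leq\delta}\frac{F_\alpha(P,t)}{1-\lambda c(P,t)},
\qquad
g(u)=-n(1+u)\log J(u)-nR-1.
\]
The minimum is that of a positive, jointly continuous function over a fixed compact set, so $g$ is continuous. Taking $t=1$ shows that $J(u)\leq1$. Dropping the denominator and using~(\ref{eq:hyp}) bounds $g$ from the other side:
\begin{equation}
-nR-1\leq g(u)\leq\Lambda u-1.
\label{eq:g}
\end{equation}
So $g(u)+3u$ is negative for $u<1/(\Lambda+3)$ and positive for large $u$. Let $u_0$ be its largest zero. Then
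\begin{equation}
u_0\geq1/G,\qquad g(u_0)=-3u_0,\qquad g(u)\geq-3u\quad\mbox{for }u\geq u_0.
\label{eq:u0}
\end{equation}

For $k\geq0$ let $u_k=u_0+k/G$, with corresponding $\alpha_k$ and $s_k$. Let $(P_k,t_k)$ achieve $J(u_k)$, let $c_k$ be its cost, and let $Q_k$ be its mean of order $\alpha_k$. We have $c_k<\delta$. Indeed, $c_k=\delta$ would give $g(u_k)\leq\Lambda u_k-1-(1+u_k)G<-3u_k$, contrary to~(\ref{eq:u0}).

We claim that for every $x\in A$ and every $f:B\to[0,1]$,
\begin{equation}
\sum_yf(y)W(y|x)^{\alpha_k}Q_k(y)^{s_k}\geq J(u_k)\Big[1-\lambda\sum_yW(y|x)\big(1-f(y)\big)\Big].
\label{eq:cert}
\end{equation}
To see this, define a trimmed input $(P,t)$ by
\[
P=(1-\theta)P_k+\theta1_x,\qquad Pt=(1-\theta)P_kt_k+\theta1_xf,
\]
where $1_x$ is the point mass at $x$. Its cost is affine in $\theta$, and it is at most $\delta$ for small $\theta\geq0$ because $c_k<\delta$. So $F_{\alpha_k}(P,t)-J(u_k)(1-\lambda c(P,t))$ is nonnegative for small $\theta$ and vanishes at $\theta=0$. Now $F_{\alpha_k}$ is the $\ell^{1/\alpha_k}$ norm of the vector $a(\cdot)$, and the gradient of this norm at $\theta=0$ is $Q_k^{s_k}$. The derivative at $\theta=0$ is therefore the left-hand side of~(\ref{eq:cert}) minus the right-hand side, which proves the claim.

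\subsection{The envelope}

Consecutive centers are close to each other. Apply~(\ref{eq:cert}) with index $k+1$ and $f=t_k(x,\cdot)$, and average over $x\sim P_k$. Then use Proposition~\ref{prop:sibson}$(ii)$ to raise the exponent from $s_{k+1}$ to $s_k$:
\[
\Big[\sum_{x,y}P_k(x)t_k(x,y)W(y|x)^{\alpha_k}Q_{k+1}(y)^{s_k}\Big]^{1+u_k}\geq\big[J(u_{k+1})(1-\lambda c_k)\big]^{1+u_{k+1}}.
\]
By Sibson's identity, the sum on the left equals $J(u_k)(1-\lambda c_k)\exp\{-s_kD_{\alpha_k}(Q_k\|Q_{k+1})\}$. Taking logarithms, and using~(\ref{eq:g}) and~(\ref{eq:u0}),
\begin{align*}
nD_{\alpha_k}(Q_k\|Q_{k+1})&\leq g(u_{k+1})-g(u_k)-\frac nG\log(1-\lambda c_k)\\
&\leq(\Lambda u_{k+1}-1)+3u_k+1\;\leq\;(\Lambda+3)u_k+1\;\leq\;2Gu_k.
\end{align*}
By~(\ref{eq:DH}),
\begin{equation}
n\clH^2(Q_k,Q_{k+1})\leq2G(1+u_k).
\label{eq:close}
\end{equation}

Let $U$ be uniform on $B$, and for $\theta\in[0,1]$ define
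\[
Q_{k,\theta}=\Big(1-\frac1{2n}\Big)\big[(1-\theta)Q_k+\theta Q_{k+1}\big]+\frac1{2n}U,
\qquad
\bar Q(y^n)=\sum_{k\geq0}e^{-u_k}\max_{0\leq\theta\leq1}Q_{k,\theta}^n(y^n).
\]
By joint convexity, mixing with $U$ does not increase $\clH^2$. Proposition~\ref{prop:segment}, the bound~(\ref{eq:close}) and the inequality $\sqrt{1+u}\leq e^{u/2}$ show that the total mass $Z$ of $\bar Q$ satisfies
\begin{equation}
Z\leq\big(1+\pi\sqrt{2G}\big)\sum_{k\geq0}e^{-k/(2G)}\leq\big(1+\pi\sqrt{2G}\big)(1+2G)\leq10\,G^{3/2}.
\label{eq:Z}
\end{equation}

Suppose now that the theorem fails. Then there is a fractional code $(\nu,\phi)$ of size $M\geq G^{18}e^{nR}$ with error probability below $\epsilon_0=G^{-18}\tau e^{-\Lambda}$. The two sums below have $\nu$-averages at most $\epsilon_0$ and $Z/M$, respectively. So there is a string $x^n$ for which
\begin{equation}
\sum_{y^n}W^n(y^n|x^n)\big(1-\phi(x^n,y^n)\big)\leq2\epsilon_0,
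\qquad
\sum_{y^n}\bar Q(y^n)\phi(x^n,y^n)\leq\frac{2Z}M.
\label{eq:word}
\end{equation}
Fix this string. Write $W_i=W(\cdot|x_i)$ and $W^n=W^n(\cdot|x^n)$.

\subsection{The capped tilt}

Consider the following continuous path of pairs $(u,Q)$, starting at $(u_0,Q_{0,0})$. In stage $k=0,1,\ldots$, we first hold $u=u_k$ and let $Q=Q_{k,\theta}$ as $\theta$ goes from $0$ to $1$. We then hold $Q=Q_{k,1}=Q_{k+1,0}$ and let $u$ go from $u_k$ to $u_{k+1}$. At every point of the path,
\begin{equation}
Q^n\leq e^u\bar Q,\qquad\mbox{and}\qquad u\leq u_j\leq u+1/G\quad\mbox{for each $Q_j$ with positive weight in $Q$.}
\label{eq:path}
\end{equation}

Let $T=\log(2G^2/\tau)>2$. At a point $(u,Q)$ of the path, define on the support of $W_i$,
\[
r_i=\Big(\frac Q{W_i}\Big)^s,\qquad V_i=W_i\min\Big\{\frac{r_i}{z_i},\,e^T\Big\},
\]
where $z_i>0$ is chosen to make $V_i$ a p.m.f. As a function of $z_i$, the mass of $V_i$ decreases continuously from $e^T$ to $0$, and strictly so wherever it is below $e^T$. Hence $z_i$ is unique and varies continuously along the path. The same is true of
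\[
K=\sum_{i=1}^nD(V_i\|W_i)=\sum_{i=1}^n\sum_yW_i(y)\,\psi\Big(\frac{V_i(y)}{W_i(y)}\Big),\qquad\psi(p)=p\log p-p+1\geq0.
\]
Since $Q\geq U/(2n)$, we have $r_i\to1$ uniformly, and so $K\to0$, as $u\to\infty$ along the path. Therefore one of the following holds:
\begin{itemize}
\item[(A)] $K\leq\Lambda+3$ at the starting point of the path.
\item[(B)] $K=\Lambda+3$ at some point of the path.
\end{itemize}
From now on, $(u,Q)$ is the point in question. In both cases $K\leq\Lambda+3\leq G$.

The cap acts as a trimming of small cost. Let $f_i=\min\{1,z_ie^T/r_i\}$ on the support of $W_i$, and $f_i=1$ elsewhere, so that
\[
z_i=\sum_yf_i(y)W_i(y)^\alpha Q(y)^s.
\]
Let $\gamma_i=\sum_yW_i(y)(1-f_i(y))$. Wherever $f_i<1$ we have $V_i/W_i=e^T$, and $\psi(e^T)\geq e^T$. Hence $\sum_i\gamma_i\leq Ke^{-T}$, and
\[
\lambda\sum_i\gamma_i\leq\frac G\tau\cdot G\cdot\frac\tau{2G^2}=\frac12,
\qquad\mbox{so that}\qquad\prod_i(1-\lambda\gamma_i)\geq\frac12.
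\]

For nonnegative functions $q$ on $B$, put
\[
\Psi(q)=-(1+u)\sum_{i=1}^n\log\sum_yf_i(y)W_i(y)^\alpha q(y)^s.
\]
If $u_j\geq u$, then~(\ref{eq:cert}) and Proposition~\ref{prop:sibson}$(ii)$ give
\[
\Psi(Q_j)\leq-(1+u_j)\sum_{i=1}^n\log\big[J(u_j)(1-\lambda\gamma_i)\big]\leq nR+1+g(u_j)+(1+u_j)\log2.
\]
The function $\Psi$ is convex and nonincreasing, and multiplying $q$ by $1-1/(2n)$ increases it by at most $\log2$. Therefore
\[
\Psi(Q)\leq nR+3+\max_j\big[g(u_j)+u_j\big],
\]
where $j$ ranges over the centers with positive weight in $Q$. In case (A), the maximum equals $-2u$ by~(\ref{eq:u0}). In case (B), it is at most $(\Lambda+1)u$ by~(\ref{eq:g}) and~(\ref{eq:path}). In both cases it is at most $(K-2)u$, so
\begin{equation}
-(1+u)\sum_{i=1}^n\log z_i=\Psi(Q)\leq nR+3+(K-2)u.
\label{eq:Psi}
\end{equation}

Let $V=\prod_iV_i$ and $S=\log(V/W^n)$, on the support of $W^n$. From $V_i/W_i\leq r_i/z_i$ we get $(1+u)S\leq\log(Q^n/W^n)+\Psi(Q)$, that is, $\log(V/Q^n)\leq\Psi(Q)-uS$. Combining this with~(\ref{eq:path}) and~(\ref{eq:Psi}) gives $\log(V/\bar Q)\leq nR+3+u(K-1-S)$. Hence
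\begin{equation}
V(y^n)\leq e^{nR+3}\,\bar Q(y^n)\qquad\mbox{whenever }S(y^n)\geq K-1.
\label{eq:dom}
\end{equation}

\subsection{Change of measure}

Under $V$, the variable $S$ has mean $K$ and is the sum of the independent variables $\xi_i=\log(V_i/W_i)\leq T$. We will apply Proposition~\ref{prop:gaps} with
\[
v=G^2,\qquad a=K-1,\qquad a'=K+T+b,\qquad\mbox{where }b=\log(16G^3).
\]

For all real $\xi$ we have $\xi^2e^\xi\leq(2+\max\{\xi,0\})\psi(e^\xi)$. For $\xi\leq0$ this is the inequality $e^{-\xi}\geq1-\xi+\xi^2/2$, and for $\xi>0$ it is $\tanh(\xi/2)\leq\xi/2$. It follows that
\[
\VAR_V(S)\leq\sum_i\BBE_V[\xi_i^2]\leq(T+2)K.
\]
Since $\log(2e^2G^2)\leq G/2$, we have $(T+2)+K\leq3G/2$. So $\VAR_V(S)\leq9G^2/16\leq v-1$. Cantelli's inequality then gives $V(S\geq K-1)\geq1/v$ and $V(S\leq K+1)\geq1/v$.

Next, $\xi_i-\xi_i'>T+b$ forces $\xi_i'<-b$. As $\psi(p)\geq1/2$ for $p\leq e^{-2}$,
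\[
\sum_iV_i(\xi_i<-b)\leq e^{-b}\sum_iW_i(\xi_i<-b)\leq2Ke^{-b}\leq\frac1{8v}.
\]
Proposition~\ref{prop:gaps} now shows that the event $\Omega=\{a\leq S\leq a'\}$ has $V(\Omega)\geq1/(80G^8)$.

On $\Omega$ we have both~(\ref{eq:dom}) and $V\leq e^{a'}W^n$, where $e^{a'}\leq32e^3G^5e^\Lambda/\tau$. Write $V=\phi V+(1-\phi)V$. Use the first bound on the first term and the second bound on the second. By~(\ref{eq:Z}) and~(\ref{eq:word}),
\[
\frac1{80G^8}\leq e^{nR+3}\,\frac{2Z}M+2\epsilon_0e^{a'}\leq20e^3G^{-33/2}+64e^3G^{-13}\leq65e^3G^{-13}.
\]
This implies $G^5\leq5200e^3<20^5$, which contradicts $G\geq20$. The proof of Theorem~\ref{thm:spb} is complete.
\qed

\section{Sample complexity of lossless compression}
\label{s:source}

\subsection{Memoryless sources with side information}

In this section $P$ is the p.m.f.\ of a pair $(X,Y)$ on $A\times B$, and $m=|A|$. The {\em trimmed conditional R\'enyi entropy} is
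\[
H_\alpha^\delta=\min_t\frac\alpha{1-\alpha}\log\sum_y\Big(\sum_xt(x,y)P(x,y)^\alpha\Big)^{1/\alpha},
\]
where the minimum is over all $t:A\times B\to[0,1]$ with $\sum P(1-t)\leq\delta$. For $\delta=0$ this is Arimoto's conditional R\'enyi entropy, which we denote by $H_\alpha$. Without side information, the optimal $t$ simply removes mass $\delta$ from the least likely letters. In analogy with~(\ref{eq:N}), let
\[
N(P,r,\tau)=\inf\Big\{n\geq1:n\sup_{1/2\leq\alpha<1}(1-\alpha)\big(r-H_\alpha^{\tau/n}\big)\geq\log(1/\tau)\Big\},
\]
with $N(P,r,\tau)=1$ for $\tau\geq1$.

\begin{theorem}[Sample complexity of lossless compression]
\label{thm:source}
For every $P$, every $r\in{\mathbb R}$ and every $\epsilon\in(0,1)$,
\[
N(P,r,\beps)\leq n^*(P,r,\epsilon)\leq N(P,r,\epsilon/2).
\]
If $H(X|Y)<r\leq\log m$ and $L=\log(1/\epsilon)\geq1$, then $n^*(P,r,\epsilon)$ also satisfies the bounds~(\ref{eq:untrimmed}). Here $R=\log m-r$, $w$ is the smallest positive value of $P$, and
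\[
E=\sup_{1/2\leq\alpha<1}(1-\alpha)(r-H_\alpha),\qquad E^+=\max\{E,\,r-H_{1/2}\}.
\]
The lower bounds remain true if the encoder also observes $Y^n$.
\end{theorem}

\noindent{\sc Proof.}
Identify $A$ with the integers modulo $m$, and let $W$ be the channel that maps an input $v$ to $(v+X,Y)$. In the variables of Remark~1, $F_\alpha$ is convex and the cost is linear. Both are invariant under a simultaneous shift of the input and of the first output coordinate. Averaging over shifts, we may take the input to be uniform and the trimming to depend only on $(X,Y)$. Substitution then gives
\[
C_\alpha^\delta=\log m-H_\alpha^\delta.
\]
So, with $R=\log m-r$, we have $N(P,r,\tau)=N(W,R,\tau)$, and $E$, $E^+$ and $w$ are those of $W$.

Take a source code of size $M\leq\epsilon e^{nr}$. Given $y^n$, its decoder can output at most $M$ strings. Let $\nu$ be uniform, and let $\phi(v^n,(z^n,y^n))$ indicate that $z^n-v^n$ is one of these strings. This is a fractional code for $W$ of size $m^n/M\geq e^{nR}/\epsilon$, and its error probability is at most that of the source code. The lower bounds follow from Theorems~\ref{thm:main} and~\ref{thm:untrimmed}.

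For the upper bounds, let $\tau=\epsilon/2$ and suppose that $nE^{\tau/n}(R)\geq\log(1/\tau)$. Let $\alpha$ and $t$ be optimal, and let $\rho=(1-\alpha)/\alpha$. Then
\[
\Gamma:=\Big[\sum_y\Big(\sum_xt(x,y)P(x,y)^\alpha\Big)^{1/\alpha}\Big]^n\leq\tau^{1+\rho}e^{\rho nr}.
\]
Assign strings to $M=\lceil\tau e^{nr}\rceil$ bins independently and uniformly, as in~\cite{gallager76}. The decoder retains each string $x^n$ with probability $t^n(x^n,y^n)$, and outputs the most likely retained string in the announced bin. As in the proof of Theorem~\ref{thm:main}$(i)$, the error probability is at most $\tau+M^{-\rho}\Gamma\leq\epsilon$.

It remains to check the rounding. By Jensen's inequality, $\Gamma\geq(\sum t^{1/\alpha}P)^n\geq(1-\tau)^{1+\rho}$. Since $\tau<1/2$, the two bounds on $\Gamma$ force $\rho>0$ and $e^{nr}\geq(1-\tau)/\tau$. So $\tau e^{nr}\geq1/2$, and $M\leq2\tau e^{nr}=\epsilon e^{nr}$.
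\qed

\subsection{The asymmetric sample complexity}

Suppose there is no side information. Let $n^*({\bf X},\epsilon;\beta)$ be the asymmetric variable-length sample complexity of~\cite{vk}, with $\beta$ expressed in nats, and let $r=\log m-\beta$. Any $M$ strings can be given distinct binary descriptions of at most $\log_2M$ bits, and fewer than $2^{k+1}$ descriptions have at most $k$ bits. So, as in~\cite{vk}, for $\epsilon<1/2$,
\[
n^*(P,r,2\epsilon)\leq n^*({\bf X},\epsilon;\beta)\leq n^*(P,r,\epsilon).
\]
Also $r-H_\alpha=D_\alpha(P\|U)-\beta$. Theorem~\ref{thm:source} therefore gives two-sided bounds on $n^*({\bf X},\epsilon;\beta)$ for every $\beta$. In particular, if $2\epsilon\leq\min\{w^2,e^{-600}\}$, then
\[
n^*({\bf X},\epsilon;\beta)\asymp\left\lceil\frac{\log(1/\epsilon)}{\sup_{1/2\leq\alpha<1}(1-\alpha)\big[D_\alpha(P\|U)-\beta\big]}\right\rceil
\qquad\mbox{for all }0\leq\beta<D(P\|U).
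\]
In this range of $\epsilon$, the upper bound of~\cite{vk}, optimized over $\alpha$, is thus tight to within an absolute constant at all target rates down to the entropy. At $\beta=0$ we have $E^+=D_{1/2}(P\|U)\leq2E$, and we recover the order-$1/2$ behavior found there.

\section{Conclusions and future directions}

We have shown that one single-letter quantity governs the blocklength needed for coding over memoryless channels and for lossless compression of memoryless sources, uniformly in the model and in the rate. The uncertainty that remains is the difference between $\epsilon$ and roughly $\sqrt\epsilon$. The R\'enyi order $1/2$ of~\cite{vk} is one end of a range of orders selected by the rate. Events too rare to be expected within a block must be discarded before the R\'enyi quantities are computed.

Three questions are left open. The first is to reduce the power $18$ in Theorem~\ref{thm:spb}, and the accompanying constants, enough for the bounds to be numerically useful. The second is to find the best exponent in Corollary~\ref{cor:iid} when the size may be reduced by any power of $\epsilon$; by Remark~4 it lies between $1/2$ and $2/3$. The third is to find the corresponding formula under input cost constraints.

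\appendix

\section{Proof of Proposition~\ref{prop:segment}}
\label{app:segment}

For every $y^n$,
\[
\max_\theta Q_\theta^n(y^n)\leq Q^n(y^n)+\int_0^1\big|\partial_\theta Q_\theta^n(y^n)\big|\,d\theta.
\]
By the Cauchy--Schwarz inequality and the additivity of Fisher information, the integrand sums over $y^n$ to at most $\sqrt{nI(\theta)}$, where $I(\theta)=\sum_y(Q'(y)-Q(y))^2/Q_\theta(y)$. Again by Cauchy--Schwarz, $(\sqrt Q+\sqrt{Q'})^2\leq Q_\theta/(\theta(1-\theta))$, so $I(\theta)\leq\clH^2(Q,Q')/(\theta(1-\theta))$. The result follows since $\int_0^1[\theta(1-\theta)]^{-1/2}d\theta=\pi$.
\qed

\section{Proof of Proposition~\ref{prop:gaps}}
\label{app:gaps}

Let $p=\BBP(a\leq S\leq a')$. We may assume that $p\leq1/(8v)$. Then $\BBP(S<a)$ and $\BBP(S>a')$ are both at least $7/(8v)$, and the larger of the two is at least $15/32$. Let $f(x)=\min\{\max\{x-a,0\},1\}$. Comparing two independent copies of $S$ shows that
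\[
\VAR(f(S))\geq\BBP(S<a)\,\BBP(S>a')\geq\frac3{8v}.
\]

Let $S_i=S-\xi_i+\xi_i'$. The Efron--Stein inequality~\cite[Theorem~3.1]{blm} states that $\VAR(f(S))\leq\sum_i\BBE[(f(S)-f(S_i))_+^2]$. If $f(S)>f(S_i)$, then $S>a$ and $S_i<a+1$. In that case, either $S\leq a'$ or $\xi_i-\xi_i'>a'-a-1$. Therefore
\[
\VAR(f(S))\leq\frac1{8v}+\BBE\big[Y\,{\mathbb I}\{a\leq S\leq a'\}\big],
\qquad Y=\sum_i\min\{1,(\xi_i-\xi_i')^2\}.
\]
The variable $Y$ is a sum of independent $[0,1]$-valued terms and $\BBE Y\leq2v$. So $\BBE Y^2\leq4v^2+2v\leq5v^2$. By Cauchy--Schwarz, $1/(4v)\leq v\sqrt{5p}$, as required.
\qed

\section{Proof of Proposition~\ref{prop:trim}}
\label{app:trim}

Let $\delta=\tau/n$, $s=1-\alpha$, and $F_*=e^{-sC_\alpha}=\min_PF_\alpha(P,1)$. Since $(1-1/(2n))^n\geq1/2$, it suffices to show that every $(P,t)$ of cost at most $\delta$ satisfies
\begin{equation}
F_\alpha(P,t)\geq\Big(1-\frac1{2n}\Big)F_*.
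\label{eq:goal}
\end{equation}

$(i)$: Let $\gamma(x)=\sum_yW(y|x)(1-t(x,y))$. Whenever $W(y|x)>0$ we have $t(x,y)\geq(1-\gamma(x)/w)_+$. The measure $P(x)(1-\gamma(x)/w)_+$ has mass at least $1-\delta/w\geq1-1/(2n)$. As $F_\alpha$ is monotone and homogeneous of degree one in $Pt$, this gives~(\ref{eq:goal}).

$(ii)$: Let $F=F_\alpha(P,1)$ and let $Q$ be the mean of $(P,1)$. With $(X,Y)\sim P\times W$, put $\zeta=Q(Y)/W(Y|X)$. Then $\BBE\zeta\leq1$ and $\BBE\zeta^s=F$. Since $s\leq1/2$, concavity gives $\zeta^s\leq1+2s(\sqrt\zeta-1)$. Hence
\[
s\,\BBE(\sqrt\zeta-1)^2\leq2s\big(1-\BBE\sqrt\zeta\big)\leq1-F.
\]
By Proposition~\ref{prop:sibson}$(i)$ and Cauchy--Schwarz,
\[
F_\alpha(P,t)\geq F-\BBE\big[(1-t)\zeta^s\big]\geq F-\delta-2s\sqrt{\delta\,\BBE(\sqrt\zeta-1)^2}\geq F-\delta-2\sqrt{\delta(1-F)}.
\]
Now $F\geq F_*\geq e^{-\kappa}$, so $1-F\leq\kappa$. The assumption on $\tau$ gives
\[
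\frac{n\big(\delta+2\sqrt{\delta\kappa}\big)}{F_*}\leq e^\kappa\big(\tau+2\sqrt{\tau n\kappa}\big)\leq\frac1{36}+\frac13<\frac12,
\]
and~(\ref{eq:goal}) follows.
\qed

\end{document}
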